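**WHICH ESTIMATING EQUATIONS ADMIT A CALIBRATED FINITE-DIMENSIONAL POSTERIOR DISTRIBUTION?**

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the model is misspecified, the spread of the posterior distribution need not match the sampling error of its centre. We ask when this can be repaired by changing the model, allowing any finite number of nuisance parameters and any additive loss in place of the log-likelihood. Consider a real parameter defined by a regular estimating equation. We prove that some regular finite-dimensional model gives asymptotically exact credible intervals on an open set of true laws if and only if the parameter is, on some open set, a smooth function either of finitely many expectations (of functions with four moments) or of the best-fitting weight in a mixture of two fixed densities. The analogous classification holds for vector parameters, provided the estimating function does not take its values in a quadric through the origin. Quantiles and the Huber and Student location parameters are thus excluded. By a further argument, so is each single coefficient of a logistic regression with bounded continuous covariates.

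**1. Introduction** Let $x_1,x_2,\dots$ be independent observations with common law $Q$. Given a family $\{f_\sigma,\ \sigma\in\Theta\}$ with $\Theta\subset\mathbb R^k$ and a prior $\pi$, consider
$$\pi_n(d\sigma)\propto\exp\Big(-\sum_{i=1}^nf_\sigma(x_i)\Big)\pi(d\sigma).$$
This is the usual posterior if $f_\sigma=-\log h_\sigma$ for densities $h_\sigma$, and a loss-based posterior otherwise (Bissiri, Holmes and Walker, 2016). Since Berk (1966) it is known to concentrate at the minimizer $\theta$ of $\int f_\sigma\,dQ$. Abraham and Cadre (2008) and Kleijn and van der Vaart (2012) show that it is asymptotically normal around the maximum likelihood estimate, with variance $A^{-1}/n$. That estimate has variance $A^{-1}BA^{-1}/n$ (White, 1982). Here $A$ is the mean Hessian of $f_\theta$ and $B$ is the variance of its gradient. Credible intervals therefore have the wrong coverage in general.

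The natural Bayesian response is to enlarge the model, and it can succeed completely. The model $N(\mu,1)$ gives wrong intervals for a mean, but $N(\mu,s^2)$ gives asymptotically exact ones, however far $Q$ is from normal. Can a suitable set of nuisance parameters do the same for a median, a robust location parameter or a logistic regression coefficient?

The general remedies in use take other routes; see Jewson (2026) for a review. Some insert an estimate of the sandwich variance or of a learning rate (Royall and Tsou, 2003; Müller, 2013; Syring and Martin, 2019; Frazier et al., 2023), or use an empirical likelihood (Schennach, 2005). The exponent is then no longer a sum of fixed functions of single observations, so sequential updating is lost. Others use a nonparametric prior (Chamberlain and Imbens, 2003), which gives up finite dimension. We know of no earlier result that says when one of these sacrifices is necessary.

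We answer this question for parameters defined by estimating equations, under the regularity conditions of Section 2. For a real parameter, and for a vector parameter satisfying a non-degeneracy condition, exact calibration on an open set of laws is possible for just two classes: functions of finitely many moments, and mixture weights. Like the Pitman–Koopman–Darmois theorem, the result derives a rigid structure from finite dimension. The proof shows that a calibrated model must learn a certain matrix along with the parameter. If this matrix is determined by the parameter, a Riccati equation produces a mixture. If it is not, the scores at several points of the model satisfy a closed linear differential equation, which confines the estimating function to a finite-dimensional space.

Sufficiency rests on familiar facts: exponential families match moments (see Hoff and Wakefield, 2013), and $f''=f'f'^\top$ in a linear family of densities. The relation between scores and estimating functions in Lemma 1 is a form of Osband's principle (Osband, 1985; Fissler and Ziegel, 2016). Frongillo and Kash (2021) study how many parameters a loss needs in order to have the right minimizer, whereas we also ask for the right curvature. Our contribution is the proof of necessity.

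Section 2 contains the definitions. The classification and its consequences are proved in Section 3. Section 4 treats the weaker requirement that only one coordinate be calibrated.

**2. Notations and hypotheses**

Let $\nu$ be a probability on the sample space $\mathcal X$. Let $\mathcal E$ be a Banach space continuously embedded in $L^\infty(\nu)$, such that $g=0$ is the only $g\in L^1(\nu)$ with $\int gq\,d\nu=0$ for all $q\in\mathcal E$. The basic choice is $\mathcal E=L^\infty(\nu)$. For quantiles one takes the space $C_b^2(\mathbb R)$ of bounded functions with two bounded continuous derivatives.

We identify $q\in\mathcal E$ with the signed measure $Q=q\nu$. Then $L^1(\nu)$ is a subspace of the dual $\mathcal E^*$, and $Q(g)$ denotes the value of $g\in\mathcal E^*$ at $Q$.

The possible laws of the observations form a non-empty open cone $\mathcal U\subset\mathcal E$ of positive functions, each bounded away from zero. An element $Q$ stands for the probability $Q/Q(1)$. Leaving the total mass free is only a convenience, since the properties studied below are invariant under scaling.

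The parameter of interest is a functional $T:\mathcal U\to\mathbb R^d$ satisfying the following assumption.

**1** a) The map $t\mapsto m_t\in L^2(\nu)^d$ is continuous on an open subset of $\mathbb R^d$. As a map into $(\mathcal E^*)^d$ it is of class $C^1$, with Jacobian matrix $m_t'$;

b) $T$ is continuous and $Q(m_{T(Q)})=0$;

c) the matrices $J(Q)=Q(m'_{T(Q)})$ and $S(Q)=Q(m_{T(Q)}m_{T(Q)}^\top)$ are invertible.

A *regular model* consists of a family $\{f_\sigma\}\subset L^1(\nu)$, indexed by an open set $\Theta\subset\mathbb R^k$, and of a map $\psi$ whose posterior distribution is reported. The dimension $k$ is arbitrary, and we require the following.

**2** a) The map $\sigma\mapsto f_\sigma$ is of class $C^2$ into $\mathcal E^*$, and its gradient $f'_\sigma$ is a continuous map into $L^2(\nu)^k$;

b) for $Q$ in an open cone $\mathcal V\subset\mathcal U$, the function $\sigma\mapsto Q(f_\sigma)$ has a minimizer $\theta(Q)$ depending continuously on $Q$;

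c) $A(Q)=Q(f''_{\theta(Q)})$ and $B(Q)=Q(f'_{\theta(Q)}f'^\top_{\theta(Q)})$ are positive definite;

d) $\psi:\Theta\to\mathbb R^d$ is of class $C^1$, and its Jacobian matrix $\psi'$ has rank $d$.

Tempered, penalized and composite likelihoods are allowed. With $\psi'$ evaluated at $\theta(Q)$, put
$$\Pi(Q)=\psi'A^{-1}\psi'^\top,\qquad \Omega(Q)=\psi'A^{-1}BA^{-1}\psi'^\top .$$
The model is *consistent* at $Q$ if $\psi(\theta(Q))=T(Q)$. It is *calibrated* at $Q$ if in addition $\Pi=\Omega$. It is *conservative* at $Q$ if it is consistent and $\Pi-\Omega$ is positive semidefinite.

To interpret these terms, let $\theta_n$ minimize $\sum_i f_\sigma(x_i)$ and suppose that the two usual limit theorems hold at a probability $Q$:

- $\sqrt n(\theta_n-\theta(Q))$ converges in law to $N(0,A^{-1}BA^{-1})$;
- the posterior law of $\sqrt n(\sigma-\theta_n)$ converges weakly, in probability, to $N(0,A^{-1})$.

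Sufficient conditions are in the papers cited above and, for general losses, in Chernozhukov and Hong (2003). Let $Z$ be standard normal, let $\Pr(|Z|\le z)=1-\alpha$ with $0<\alpha<1$, and let $u\ne0$. By the delta method, the equal-tailed credible interval of level $1-\alpha$ for $u^\top\psi$ has endpoints
$$u^\top\psi(\theta_n)\pm z(u^\top\Pi u/n)^{1/2}+o_P(n^{-1/2}).$$
Its probability of covering $u^\top T(Q)$ tends to $0$ if $u^\top\psi(\theta(Q))\neq u^\top T(Q)$, and otherwise to
$$\Pr\Big(|Z|\le z\,(u^\top\Pi u/u^\top\Omega u)^{1/2}\Big).$$
So calibration means that all these intervals are asymptotically exact, and a model that is not conservative undercovers for some $u$. The limit theorems serve only for this interpretation.

When $d\ge2$, Section 3 uses one more assumption. It says that the values of $m_t$ do not lie on a quadric through the origin.

**3** For each $t\in T(\mathcal U)$, the functions $m_{t,i}$ ($i\le d$) and $m_{t,i}m_{t,j}$ ($i\le j\le d$) are linearly independent.

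Two elementary properties will be used throughout.

(P1) By the implicit function theorem, $T$ is of class $C^1$, with derivative $P\mapsto-J^{-1}P(m_{T(Q)})$. This derivative is onto because the entries of $m_{T(Q)}$ are linearly independent. Hence $T$ is an open map and has local $C^1$ right inverses. Moreover, for $Q$ in a small ball around $Q_0$ and $t$ in a fixed neighbourhood of $T(Q_0)$ containing the image of that ball, $T(Q)=t$ is equivalent to $Q(m_t)=0$. The level sets of $T$ in the ball are therefore traces of linear subspaces. The same holds for $\theta$, with $(f',A)$ in place of $(m,J)$. All balls below are taken this small.

(P2) An element of $\mathcal E^*$ that vanishes on the common kernel of $g_1,\dots,g_r\in\mathcal E^*$ is a linear combination of them. If the $g_i$ are independent and all these elements depend continuously on a parameter, so do the coefficients. To see this, evaluate at $P_1,\dots,P_r\in\mathcal E$ such that the matrix $(P_j(g_i))$ is invertible.

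Finally, $L_\sigma$ denotes the span of the $k$ entries of $f'_\sigma$. Congruences between matrices are understood entry by entry.

**3. Calibration of the whole parameter**

**3.1 The classification**

We call $T$ a *moment functional* on an open cone if $T(Q)=\Phi(Q(g))$ for all probabilities $Q$ in that cone, where $g$ is a finite vector of functions in $L^4(\nu)$ and $\Phi$ is of class $C^1$.

Next, let $Q_0=q_0\nu\in\mathcal U$ be a probability, and let $g:\mathcal X\to\mathbb R^d$ be bounded, with linearly independent entries and $Q_0(g)=0$. For $a$ in a small open simplex around $0$, the densities
$$h_a=q_0(1+a^\top g)\tag{1}$$
are the mixtures of $d+1$ fixed densities. We call $T$ a *mixture functional* on an open cone if $T(Q)=\Phi(a(Q))$ there, where $a(Q)$ maximizes $Q(\log h_a)$ and $\Phi$ is a $C^1$ diffeomorphism.

**Theorem 1** *Assume 1), and also 3) if $d\ge2$. The following are equivalent.*

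*i) Some regular model is calibrated for $T$ on a non-empty open subset of $\mathcal U$.*

*ii) Some regular model of the form $f_\sigma=-\log h_\sigma$, with $h_\sigma$ probability densities, is calibrated for $T$ on a non-empty open subset of $\mathcal U$.*

*iii) On some non-empty open subcone of $\mathcal U$, $T$ is a moment functional or a mixture functional.*

The proof uses four lemmas. The first records what consistency and calibration impose on the model.

**Lemma 1** *Assume 1), and let a regular model be consistent on a ball $\mathcal B$. There is a $k\times d$ matrix $V_\sigma$, continuous in $\sigma\in\theta(\mathcal B)$, such that $C_\sigma=\psi'(\sigma)V_\sigma$ is invertible and the following holds. For $Q\in\mathcal B$, $\sigma=\theta(Q)$ and $t=\psi(\sigma)$,*
$$m_t=V_\sigma^\top f'_\sigma,\qquad J\Pi J^\top=V_\sigma^\top AV_\sigma=JC_\sigma,\qquad J\Omega J^\top=V_\sigma^\top BV_\sigma=S,\tag{2}$$
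$$f''_\sigma V_\sigma\equiv\psi'^\top m_t'^\top\pmod{L_\sigma}.\tag{3}$$
*If the model is calibrated on $\mathcal B$, then $J^{-1}S=C_\sigma$ and*
$$m_tm_t^\top\equiv m_t'C_\sigma\pmod{L_\sigma}.\tag{4}$$
*The coefficients implicit in (3) and (4) are continuous in $\sigma$.*

**Proof** Differentiating $\psi(\theta(Q))=T(Q)$ gives $\psi'A^{-1}f'_\sigma=J^{-1}m_t$. Thus $m_t=V^\top f'_\sigma$, where
$$V=A^{-1}\psi'^\top J^\top.$$
The entries of $f'_\sigma$ are independent and $t=\psi(\sigma)$. So $V$ depends on $Q$ only through $\sigma$, and it is continuous by (P2). Formulas (2) follow by substitution. They show that $JC_\sigma$ is positive definite, so $C_\sigma$ is invertible. They also show that calibration is equivalent to $S=JC_\sigma$.

Let $P\in\mathcal E$ satisfy $P(f'_\sigma)=0$. By (P1), $\theta(Q+sP)=\sigma$ for small $s$, so the identity $AV_\sigma=\psi'^\top J^\top$ holds at $Q+sP$. Both sides are affine in $s$, whence
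$$P(f''_\sigma V_\sigma-\psi'^\top m_t'^\top)=0.$$
Now (P2) gives (3). The same argument applied to $S=JC_\sigma$ gives (4). $\square$

The next lemma is the step in which the finite dimension of the model produces moments.

**Lemma 2** *Assume 1), and let a regular model be consistent on a ball $\mathcal B$. Let $\sigma_1,\dots,\sigma_N\in\theta(\mathcal B)$ have the same image $t_0$ under $\psi$. Suppose that, whenever $(\tau_1,\dots,\tau_N)$ is close to $(\sigma_1,\dots,\sigma_N)$ and $\psi(\tau_1)=\dots=\psi(\tau_N)=t$, the entries of $m'_t$ are linear combinations of those of $f'_{\tau_1},\dots,f'_{\tau_N}$, with coefficients continuous in $(\tau_1,\dots,\tau_N)$. Then, for all $t$ near $t_0$, the entries of $m_t$ belong to the fixed space $L_{\sigma_1}+\dots+L_{\sigma_N}$.*

**Proof** The set $\theta(\mathcal B)$ is open. For small $e\in\mathbb R^d$, Peano's theorem gives solutions on $[0,1]$ of
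$$\frac{d\tau_j}{ds}=V_{\tau_j}C_{\tau_j}^{-1}e,\qquad\tau_j(0)=\sigma_j,$$
which stay close to their starting points. Since $\psi'V=C$, we have $\psi(\tau_j(s))=t_0+se$ for every $j$. The hypothesis therefore applies at each time $s$. By (3),
$$\frac{d}{ds}f'_{\tau_j}\equiv\psi'(\tau_j)^\top m'^\top_{t_0+se}C_{\tau_j}^{-1}e\pmod{L_{\tau_j}}.$$
Let $F(s)\in(\mathcal E^*)^{Nk}$ list the entries of all the $f'_{\tau_j(s)}$. The hypothesis turns these congruences into a closed system
$$\frac{dF}{ds}=G(s)F,$$
where $G$ is a continuous matrix with real entries. Evaluating at an arbitrary $P\in\mathcal E$ shows that $F(1)$ equals the fundamental matrix of this system applied to $F(0)$. So the entries of $F(1)$ lie in $L_{\sigma_1}+\dots+L_{\sigma_N}$. By (2), so do those of $m_{t_0+e}$. $\square$

The last two lemmas concern only the functional. Write $M(Q)=J(Q)^{-1}S(Q)$.

**Lemma 3** *Assume 1). If, on a ball centred at $Q_0$, the matrix $M(Q)$ depends on $Q$ only through $T(Q)$, then $T$ is a mixture functional near $Q_0$.*

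**Proof** We may take $Q_0$ to be a probability. Put $t_0=T(Q_0)$ and $g=m_{t_0}$, and write $M(Q)=M_{T(Q)}$. The map $t\mapsto M_t$ is continuous because $T$ has local right inverses.

The identity $Q(m_t'M_t-m_tm_t^\top)=0$ holds on an open subset of the subspace $\{Q:Q(m_t)=0\}$, and hence on all of it. By (P2), for $b\in\mathbb R^d$,
$$m'_tM_tb=(b^\top m_t)m_t+\Gamma_t(b)m_t,\tag{5}$$
where the real matrix $\Gamma_t(b)$ is linear in $b$ and continuous in $t$.

For each small $a\in\mathbb R^d$, choose a solution on $[0,1]$ of
$$\frac{dt}{ds}=-M_tU^\top a,\qquad\frac{dU}{ds}=U\,\Gamma_t(U^\top a),\qquad t(0)=t_0,\quad U(0)=I.$$
Its endpoint $(t_a,U_a)$ tends to $(t_0,I)$ as $a\to0$. By (5), the vector $u(s)=U(s)m_{t(s)}$ satisfies
$$\frac{du}{ds}=-(a^\top u)u,\qquad u(0)=g,\tag{6}$$
in $(\mathcal E^*)^d$.

The right-hand side of (6) is continuous in $L^1(\nu)^d$, so the integral form of (6) holds in that space. By Fubini's theorem, $u$ has a version such that, for almost every $x$, the path $s\mapsto u(s)(x)$ solves (6) on the whole of $[0,1]$. The unique solution of this ordinary differential equation is $g(x)/(1+sa^\top g(x))$, and it explodes in $[0,1]$ if $a^\top g(x)\le-1$. Hence, almost everywhere,
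$$1+a^\top g>0\qquad\text{and}\qquad U_am_{t_a}=\frac g{1+a^\top g}.\tag{7}$$
Taking for $a$ small positive and negative multiples of the basis vectors shows that $g$ is bounded.

Consider now the family (1). The function $a\mapsto Q(\log h_a)$ is strictly concave. For $Q$ near $Q_0$, the implicit function theorem shows that its maximizer $a(Q)$ is a $C^1$ submersion, with $a(Q_0)=0$ and
$$Q\big(g/(1+a(Q)^\top g)\big)=0.$$
By (7), $Q(m_{t_{a(Q)}})=0$, and (P1) gives $T(Q)=t_{a(Q)}$. Composing with a local right inverse of $a(\cdot)$ shows that $a\mapsto t_a$ is of class $C^1$. It is a local diffeomorphism because $T$ is a submersion. $\square$

**Lemma 4** *Assume 1), and also 3) if $d\ge2$. Let $\mathcal B$ be a ball and $t\in T(\mathcal B)$. Let $E_t$ be the span of the columns of all the matrices $M(Q)-M(Q')$ with $Q,Q'\in\mathcal B$ and $T(Q)=T(Q')=t$. Then $E_t=\{0\}$ or $E_t=\mathbb R^d$.*

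**Proof** Only the case $d\ge2$ needs an argument. Fix $Q_0$ in the level set. Multiplying $m$ by a constant invertible matrix does not change $E_t$, so we may assume $S(Q_0)=I$.

Suppose $E_t\neq\mathbb R^d$. Then, for some $\zeta\neq0$, the row vector $\zeta^\top M(Q)=\gamma^\top$ is constant on the level set, and $\gamma\ne0$. Extend $J$ and $S$ linearly to $\mathcal N=\{P:P(m_t)=0\}$, and put $D=J-SM(Q_0)^{-1}$. Then $D(Q_0)=0$ and
$$\gamma^\top S(Q)^{-1}D(Q)=0\tag{8}$$
for all $Q\in\mathcal N$ near $Q_0$.

By 3), $S$ maps $\mathcal N$ onto the symmetric matrices. The matrices $S(Q)$ in (8) therefore fill a neighbourhood of $I$, and the vectors $S(Q)^{-1}\gamma$ span $\mathbb R^d$. If $P\in\mathcal N$ and $S(P)=0$, comparing (8) at $Q$ and $Q+sP$ yields $D(P)=0$. So $D=\Delta(S)$ for a linear map $\Delta$ with $\Delta(I)=0$.

Let $(u_i)$ be an orthonormal basis with $\gamma^\top u_i\neq0$ for all $i$. Taking $S=\sum_js_ju_ju_j^\top$ in (8), with the $s_j$ near $1$, gives
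$$\sum_{i,j}\frac{s_j}{s_i}\,(\gamma^\top u_i)\,u_i^\top\Delta(u_ju_j^\top)=0.$$
The functions $1$ and $s_j/s_i$ ($i\ne j$) are linearly independent, so $u_i^\top\Delta(u_ju_j^\top)=0$ for $i\neq j$. Since $\Delta(I)=0$, this also holds for $i=j$.

Thus $\Delta$ vanishes on every matrix that is diagonal in such a basis. These matrices are dense among the symmetric ones, so $D=0$. Hence $M$ is constant on the level set and $E_t=\{0\}$. $\square$

**Proof of Theorem 1** Clearly ii) implies i).

*i) implies iii).* Let the model be calibrated on a ball $\mathcal B$. If $E_t=\{0\}$ for all $t\in T(\mathcal B)$, Lemma 3 applies.

Otherwise $E_{t_0}=\mathbb R^d$ for some $t_0$, by Lemma 4. Since $M(Q)=C_{\theta(Q)}$, there are $\sigma_1,\dots,\sigma_N\in\theta(\mathcal B)$, all with image $t_0$, such that the block matrix
$$H=(C_{\tau_2}-C_{\tau_1},\dots,C_{\tau_N}-C_{\tau_1})$$
has rank $d$ at $(\tau_j)=(\sigma_j)$, and hence nearby.

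Suppose that the $\tau_j$ have a common image $t$. Subtracting the relations (4) at $\tau_j$ and $\tau_1$ eliminates $m_tm_t^\top$. So the entries of $m'_tH$ are combinations of those of $f'_{\tau_1},\dots,f'_{\tau_N}$, with continuous coefficients. Multiplying on the right by $H^\top(HH^\top)^{-1}$ verifies the hypothesis of Lemma 2.

Consequently the entries of $m_t$, for $t$ near $t_0$, span a finite-dimensional subspace of $L^2(\nu)$. Let $g$ be a basis of it. The entries of $m'_t$ lie in the same subspace, so (4) shows that $m_tm_t^\top$ is square integrable. Hence the entries of $g$ are in $L^4(\nu)$.

Write $m_t=R(t)g$, where the real matrix $R$ is of class $C^1$. Then $T(Q)$ solves $R(t)Q(g)=0$, and the Jacobian of this equation in $t$ is $J$. The implicit function theorem gives $T(Q)=\Phi(Q(g))$ on an open set.

*iii) implies ii).* For a mixture functional, take the model (1) and $\psi=\Phi$. Here $f''_a=f'_af'^\top_a$, so $A=B$ for every $Q$.

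For a moment functional, let $(1,w_1,\dots,w_k)$ be a basis of the span of the functions $1$, $g_i$ and $g_ig_j$. Consider the exponential family
$$h_\sigma=\exp\big(\sigma^\top w-|w|^2-K(\sigma)\big),\qquad\sigma\in\mathbb R^k.$$
It is minimal and its natural parameter space is $\mathbb R^k$. Its mean map $K'$ is therefore a diffeomorphism onto the interior of the convex support of $w$ (Brown, 1986, Theorem 3.6).

A probability $Q\in\mathcal U$ is equivalent to $\nu$, so $Q(w)$ lies in this interior and $K'(\theta(Q))=Q(w)$. In particular, $g$ has the same mean and the same variance matrix under $Q$ and under $h_{\theta(Q)}$. The matrices $A$ and $B$ are the variances of $w$ under $h_{\theta(Q)}$ and $Q$ respectively.

Write $g=\Lambda w+c$ and, on a suitable open set $\Theta$, put $\psi(\sigma)=\Phi(\Lambda K'(\sigma)+c)$. The model is consistent, and $\psi'$ has rank $d$ because $T$ is a submersion. Since $\psi'=\Phi'\Lambda A$,
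$$\Pi=\Phi'\,\mathrm{Var}_{h_{\theta(Q)}}(g)\,\Phi'^\top=\Phi'\,\mathrm{Var}_Q(g)\,\Phi'^\top=\Omega.\qquad\square$$

Some assumption like 3) is needed when $d\ge2$. Let $\mathcal X$ be the union of two disjoint bounded intervals $\mathcal X_1$ and $\mathcal X_2$, with $\nu$ uniform. Let $T_1$ be the best-fitting weight of $Q(\cdot|\mathcal X_1)$ in a mixture of two densities whose ratio is continuous and non-constant. Let $T_2$ be the mean of $Q(\cdot|\mathcal X_2)$.

Using the mixture loss on $\mathcal X_1$ and the normal location-scale loss on $\mathcal X_2$ calibrates the pair. The pair is not a moment functional, since the functions $g/(1+ag)$ span an infinite-dimensional space. It is not a mixture functional, since $M$ involves the conditional variance on $\mathcal X_2$. In this example $m_{t,1}m_{t,2}=0$. We do not classify such hybrids.

**3.2 Undercoverage and robust location parameters**

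A loss can be made conservative near a given law by multiplying it by a small constant. A likelihood does not have this freedom near its own members.

**Theorem 2** *Under the assumptions of Theorem 1, suppose that $T$ is neither a moment functional nor a mixture functional on any non-empty open cone.*

*i) For every regular model, the set of laws at which it is calibrated is closed and nowhere dense in $\mathcal V$.*

*ii) Let $f_\sigma=-\log h_\sigma$ be a regular model such that the probabilities $H_\sigma=h_\sigma\nu$ belong to $\mathcal E$, depend continuously on $\sigma$ in $\mathcal E$, and satisfy the Bartlett identities*
$$H_\sigma(f'_\sigma)=0,\qquad H_\sigma(f''_\sigma)=H_\sigma(f'_\sigma f'^\top_\sigma).$$
*If $H_{\sigma_0}\in\mathcal V$ and $\theta(H_{\sigma_0})=\sigma_0$, then every neighbourhood of $H_{\sigma_0}$ contains a law at which the model is not conservative.*

**Proof** i) The set is closed by continuity, and its interior is empty by Theorem 1.

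ii) Suppose that the model is conservative on a ball $\mathcal B$ centred at $H_{\sigma_0}$. For $Q$ close enough to the centre, put $\sigma=\theta(Q)$ and $Q^*=2H_\sigma-Q$. Then $Q^*\in\mathcal B$ and $Q^*(f'_\sigma)=0$, so $\theta(Q^*)=\sigma$. The second Bartlett identity gives
$$(A-B)(Q^*)=-(A-B)(Q).$$
By (2), $V_\sigma^\top(A-B)V_\sigma$ is positive semidefinite at both $Q$ and $Q^*$, so it is zero. The model is thus calibrated near $H_{\sigma_0}$, which contradicts i). $\square$

For location parameters, the classification shows a conflict between calibration and robustness.

**Corollary 1** *Let $\nu$ be equivalent to Lebesgue measure on $\mathbb R$. Let $T$ satisfy 1) with $d=1$ and $m_t(x)=\chi(x-t)$, where $\chi$ is locally bounded. If a regular model is calibrated for $T$ on a non-empty open set, then $\chi$ is almost everywhere an exponential polynomial. In particular, no such model exists if $\chi$ has finite limits at $+\infty$ and $-\infty$.*

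**Proof** Suppose first that $T$ is a mixture functional. Differentiating $T(Q)=\Phi(a(Q))$ gives
$$\chi(\cdot-T(Q))=r(Q)\,\frac{g}{1+a(Q)g},$$
with $r$ continuous and non-zero. The sign of $\chi$ is then invariant under small translations, so it is almost everywhere constant. This contradicts $Q(m_{T(Q)})=0$ and $S>0$.

By Theorem 1, $T$ is therefore a moment functional. Differentiating shows that the translates $\chi(\cdot-t)$, for $t$ in an interval, lie in the span of $1$ and $g$. So do all their derivatives in the sense of distributions. Hence $\chi$ solves a non-trivial linear differential equation with constant coefficients, and it is an exponential polynomial.

If $\chi$ has finite limits at $\pm\infty$, this exponential polynomial is bounded, hence almost periodic, hence constant. That contradicts $J\ne0$. $\square$

When $\nu$ is a normal or Student law and $\mathcal E=C_b^2(\mathbb R)$, assumption 1a) holds for every bounded $\chi$, as one sees by transferring the translation to the density. The corollary thus covers quantiles and the Huber, Tukey and Student location parameters, wherever $J\neq0$. In contrast, least squares coefficients and correlations are moment functionals when $\nu$ has enough moments, and Theorem 1 provides a likelihood that calibrates them.

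**4. Calibration of a single coordinate**

One may hope to calibrate the first coordinate $T_1$ alone. In general it is not defined by a single estimating equation, so Theorem 1 does not apply. The definitions of Section 2 still make sense for $T_1$, with $\psi$ real-valued.

Put $\xi(Q)=J(Q)^{-\top}e_1$, so that the influence function of $T_1$ is $-\xi^\top m_{T(Q)}$. We use the following assumptions.

**4** a) For $t\in T(\mathcal U)$ and $l\neq0$, the function $(l^\top m_t)^2$ is not in the span of the entries of $m_t$ and $m'_t$;

b) the vectors $\xi(Q)$ span $\mathbb R^d$ as $Q$ ranges over any non-empty relatively open subset of a level set of $T$;

c) for distinct $t_1,\dots,t_N\in T(\mathcal U)$, the entries of $m_{t_1},\dots,m_{t_N}$ are linearly independent.

**Theorem 3** *Assume 1), 4a) and 4b).*

*i) Suppose that a regular model is consistent for $T$ and calibrated for $T_1$ on a non-empty open set. Then the entries of $m_t$, for $t$ in some non-empty open subset of $T(\mathcal U)$, span a finite-dimensional space.*

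*ii) If 4c) also holds, no regular model is calibrated for $T_1$ on a non-empty open set, whether or not it estimates the other coordinates.*

Consider a model as in i), on a ball $\mathcal B$. Let $\omega_t\in(\mathcal E^*)^{2d^2}$ list the entries of $m'_t$ and $m_tm_t^\top$, and put
$$R_\sigma=\{r\in\mathbb R^{2d^2}:\ r^\top\omega_{\psi(\sigma)}\in L_\sigma\}.$$
By (P2), the orthogonal complement $R_\sigma^\perp$ consists of the pairs $\big(P(m'_t),P(m_tm_t^\top)\big)$ with $t=\psi(\sigma)$ and $P(f'_\sigma)=0$.

**Lemma 5** *Let $\Theta_1\subset\theta(\mathcal B)$ be open and let $t\in\psi(\Theta_1)$. If a pair of matrices $(\dot J,\dot S)$ belongs to $R_\sigma^\perp$ for every $\sigma\in\Theta_1$ with $\psi(\sigma)=t$, then $\dot J=0$.*

**Proof** The set $\mathcal W=\{Q\in\mathcal B:\theta(Q)\in\Theta_1,\ T(Q)=t\}$ is non-empty and relatively open in a level set of $T$. Let $Q\in\mathcal W$ and $\sigma=\theta(Q)$. Choose $P$ with
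$$P(f'_\sigma)=0,\qquad P(m'_t)=\dot J,\qquad P(m_tm_t^\top)=\dot S.$$
For small $s$ we have $\theta(Q+sP)=\sigma$. By (2), $JC_\sigma$ is symmetric positive definite and $\dot JC_\sigma$ is symmetric. Hence
$$J^{-\top}\dot J^\top=(JC_\sigma)^{-1}(\dot JC_\sigma)$$
is diagonalizable with real eigenvalues. Decompose $\xi(Q)=\sum_\lambda\xi_\lambda$ along its eigenspaces. Then
$$\xi(s):=\xi(Q+sP)=\sum_\lambda\frac{\xi_\lambda}{1+s\lambda}.$$

By (2), calibration of $T_1$ at $Q+sP$ reads
$$\xi(s)^\top(S+s\dot S)\,\xi(s)=e_1^\top C_\sigma\,\xi(s).$$
This is an identity between rational functions of $s$, and the right-hand side has only simple poles. The double poles on the left must therefore vanish:
$$\lambda\,\xi_\lambda^\top S(Q)\xi_\lambda=\xi_\lambda^\top\dot S\,\xi_\lambda\qquad(\lambda\ne0).\tag{9}$$
This holds for all $Q\in\mathcal W$, and the pairs $(\lambda,\xi_\lambda)$ depend on $Q$ only through $J(Q)$.

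Suppose that $\xi_\lambda\neq0$ for some $\lambda\neq0$. By 4a) and (P2), there is $P'$ with $P'(m_t)=0$, $P'(m'_t)=0$ and $P'((\xi_\lambda^\top m_t)^2)\neq0$. For small $\varepsilon$, the law $Q+\varepsilon P'$ lies in $\mathcal W$ and has the same matrix $J$. Passing to this law changes the left-hand side of (9) but not the right-hand side, which is impossible.

Hence $\dot J^\top\xi(Q)=0$ for all $Q\in\mathcal W$, and 4b) gives $\dot J=0$. $\square$

**Proof of Theorem 3** i) The space $R_\sigma$ is the image, under the injective projection $(r,b)\mapsto r$, of the kernel of
$$(r,b)\mapsto r^\top\omega_{\psi(\sigma)}-b^\top f'_\sigma.$$
This linear map depends continuously on $\sigma$. Let $\Theta_1$ be the open subset of $\theta(\mathcal B)$ on which its rank is largest. There the kernel has continuous local bases. So $R_\sigma$ has continuous local bases $r_\alpha(\sigma)$, with $r_\alpha^\top\omega_{\psi(\sigma)}=b_\alpha^\top f'_\sigma$ and $b_\alpha$ continuous.

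Among all finite families in $\Theta_1$ having a common image under $\psi$, choose $\sigma_1,\dots,\sigma_N$ so that $R_{\sigma_1}+\dots+R_{\sigma_N}$ has the largest dimension. Extract a basis of this sum from the vectors $r_\alpha(\sigma_j)$.

Let $(\tau_j)$ be a nearby family with common image $t$. The corresponding vectors $r_\alpha(\tau_j)$ are still independent. By maximality, they span the sum of all the spaces $R_\sigma$ with $\sigma\in\Theta_1$ and $\psi(\sigma)=t$. By Lemma 5, this sum contains the coordinate vectors that select the entries of $m'_t$. The expansions of these vectors in our basis are continuous in $(\tau_j)$. The hypothesis of Lemma 2 is therefore satisfied, and i) follows.

ii) Let a regular model be calibrated for $T_1$ on a ball $\mathcal B$. Differentiating $\psi(\theta(Q))=T_1(Q)$ gives
$$\xi(Q)^\top m_{T(Q)}\in L_{\theta(Q)}.$$
The level sets of $\theta$ in $\mathcal B$ are convex. If $T$ were not constant on one of them, it would take infinitely many values there. By 4c), the corresponding space $L_\sigma$ would then have infinite dimension.

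So $T=\tilde\psi\circ\theta$ on $\mathcal B$. By (P1), $\tilde\psi$ is of class $C^1$ and of rank $d$ on $\theta(\mathcal B)$, and its first coordinate is $\psi$. Part i) applies, and its conclusion contradicts 4c). $\square$

**Corollary 2** *Let $x=(z,y)$, with $y\in\{0,1\}$ and $z=(1,z')\in\mathbb R^d$, $d\ge2$. Suppose that, under $\nu$, the support of $z'$ is bounded and has non-empty interior, and that $0<\nu(y=1|z)<1$. Let $\mathcal E=L^\infty(\nu)$, and let $T$ be the vector of logistic regression coefficients, defined by*
$$m_t=z\,\big(p(t^\top z)-y\big),\qquad p(u)=1/(1+e^{-u}).$$
*For any coordinate of $T$ and any regular model, the set of laws at which the model is calibrated for that coordinate is nowhere dense.*

**Proof** The logistic risk is smooth, strictly convex and coercive, so 1) holds. The set in question is closed in $\mathcal V$, and we show that its interior is empty. Since $T$ is an open map, we may restrict $t$ to a small ball in which the slope vector does not vanish and no point is an integer multiple of another. It remains to check 4).

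An identity between meromorphic functions of $z'$ that holds almost surely extends to $\mathbb C^{d-1}$. The function $p(t^\top z)$ has a pole along the complex hyperplane $\{t^\top z=i\pi\}$. For real $l\ne0$, the affine function $l^\top z$ does not vanish identically on this hyperplane. Indeed, it would otherwise equal $\kappa(t^\top z-i\pi)$; its slope forces $\kappa$ to be real, and its constant term then forces $\kappa=0$.

Suppose that 4a) fails. The matrix $m'_t=zz^\top p'(t^\top z)$ does not involve $y$. Subtracting the values at $y=1$ and $y=0$ therefore shows that $(l^\top z)^2(1-2p(t^\top z))$ is linear in $z$. This is impossible, because that function has a pole.

The entries of $m_t$ and the distinct entries of the symmetric matrix $m'_t$ are linearly independent. So, on any non-empty relatively open subset of a level set of $T$, the matrix $J$ covers an open set of symmetric matrices. This gives 4b) for every coordinate.

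Finally, suppose that $\sum_jl_j^\top m_{t_j}=0$. Taking $y=0$ gives $\sum_j(l_j^\top z)p(t_j^\top z)=0$. The hyperplane $\{t_1^\top z=i\pi\}$ is a pole of $p(t_j^\top z)$ only if $t_j$ is an odd multiple of $t_1$, that is, only if $j=1$. Hence $l_1=0$, and likewise every $l_j$ vanishes. Thus 4c) holds, and Theorem 3 applies. $\square$
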